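# Memory Limits of Reduced Order Observers for Monocular Visual Inertial Odometry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reduced order observers for monocular visual-inertial odometry (VIO) have a dimension that does not depend on the number $N$ of landmarks. However, they use bearing derivatives, which are computed from stored frames. This work asks whether that storage can be avoided. We consider a fixed number of frames, exact inertial measurements, Gaussian pixel noise of level $\sigma\le1$, and landmarks drawn independently from an unknown law that satisfies an excitation condition. Suppose that the camera looks forward, in the sense that all lines joining two camera positions cross a common, sufficiently exciting ball inside the scene. Then, for any fixed $\gamma>0$, every observer that keeps $B$ bits between frames has worst-case velocity and gravity errors of order at least $\sigma/\sqrt{B+N^\gamma}$. Reaching the error $\sigma/\sqrt N$ therefore takes $\Omega(N)$ bits. We also construct an observer from image moments, for small $\sigma$, large $N\le\sigma^{-2}$, and a state known to lie in a small fixed ball. It shows that the optimal forward-looking error has order $\sigma/\sqrt{\min(B,N)}$ once $B$ exceeds $N^\gamma$ and a multiple of $\log^3(1/\sigma)$. If instead the lines joining consecutive camera positions miss the scene, this observer reaches $\sigma/\sqrt N$ with $O(\log^3(1/\sigma))$ bits and without feature correspondences.

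## I. Introduction

Small aerial vehicles run VIO on processors with little memory [1], and much of the data they handle concerns visual landmarks. Observers that estimate the landmarks, such as those in [2], [3], have a dimension that grows with $N$. The MSCKF [4] removes the landmarks from the state but stores their tracks.

Recent observers eliminate the landmarks through the differential epipolar constraint. In [5], the direction of the velocity is extracted from optical flow and passed to a Riccati observer. Abi, Boughellaba, Wang and Tayebi [6] place the constraint in the output equation. They obtain a six-dimensional observer for velocity and gravity that is uniformly globally exponentially stable under persistent excitation. A related geometric design is given in [7]. The authors of [6] identify bearing derivatives as the cost of the reduction. Their two reduced order algorithms compute these derivatives from two and four past bearings of every landmark, so the complete estimators still have a memory proportional to $N$.

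Some memory can always be saved by ignoring most landmarks, but the purpose of tracking many landmarks is to average their noise. In this work, we ask whether an estimator can average over $N$ landmarks without storing something about each of them. The answer depends on where the camera points.

We establish three results, under the model and assumptions of Section III.

1. For a forward-looking camera, any observer with $B$ bits of memory has worst-case error at least $c\sigma/\sqrt{B+N^\gamma}$ (Theorem 1). The observer may be nonlinear, discontinuous and randomized. The bound allows any fixed number of frames and curved trajectories, with every landmark tracked throughout.
2. For small $\sigma$, large $N\le\sigma^{-2}$, and a state in a small fixed ball, one bit per landmark and $O(\log^3(1/\sigma))$ further bits give error $O(\sigma/\sqrt N)$. Applied to a subset of the landmarks, this matches the lower bound whenever $B\ge N^\gamma$ and $B\ge C\log^3(1/\sigma)$ (Theorem 2).
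3. In the same regime, a side-looking camera does not need the bit per landmark. For $N$ of order $\sigma^{-2}$, turning the camera thus changes the required memory from $\Theta(N)$ to $O(\log^3N)$ bits.

The reason for the difference is geometric. The azimuth of a landmark about the line joining two camera positions is the same in both images. Functions of this azimuth can be summed in each frame separately, which averages the noise without storing the landmarks. These functions are singular at the epipole. When the epipoles lie inside the scene, we show that a change of velocity can be hidden almost entirely from the statistics of every single frame. It then appears only as a weak dependence between frames, and detecting this dependence takes memory.

To our knowledge, no lower bound relating memory to the gain from additional landmarks was known for VIO. Several of our tools have precedents.

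- Lemma 1 adapts the method of Hadar, Liu, Polyanskiy and Shayevitz [8], which builds on [9]. They treat correlated binary or Gaussian pairs with fixed marginals. Here the marginals depend on the motion, and the main task is to construct scenes for which they almost do not.
- That construction is related to range questions for X-ray transforms with finitely many views [10], [11]. It uses a projective form of the switching components of discrete tomography [12].
- Moment matching is a classical device for lower bounds [13].
- The invariance of epipolar planes underlies the consistency conditions in [14], and image statistics have been used to avoid correspondences in [15], [16].

## II. Notations and preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb S^2$ for the unit sphere, and $\omega^\times y=\omega\times y$. Relative entropy $D(\cdot\|\cdot)$ and mutual information $I(\cdot\,;\cdot)$ are measured in nats. We use their standard properties, including Pinsker's inequality and the Donsker–Varadhan inequality [17].

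The Hellinger distance is defined by $d_H^2(\mathsf P,\mathsf Q)=1-\int\sqrt{d\mathsf P\,d\mathsf Q}$. It is a metric and does not increase under randomized maps. Its square is subadditive over products, and
$$d_H^2\le D/2,\qquad d_H^2\le d_{TV}\le\sqrt2\,d_H .$$
In particular, if the laws of a binary decision under two hypotheses satisfy $d_H\le1/5$, then the decision is wrong with probability at least $1/3$ under one of them.

The following lemma states that short messages cannot reveal a weak dependence, however many samples are available.

**Lemma 1.** Let $A_1,\dots,A_N$ be independent, and let $Z_i=\psi_i(A_i)+\xi_i$, where the $\xi_i$ are standard Gaussian vectors, independent of each other and of $A$. Assume that the range of each $\psi_i$ has diameter at most $\epsilon\le1/4$. Let $M'$ be computed from $A$, and $M$ from $(M',Z)$, each with its own independent randomness and with at most $2^B$ values. Let $\mathsf P$ be the law of $(A,M',M)$, and let $\mathsf Q$ be its law when $Z$ is replaced by an independent copy. Then
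$$D(\mathsf P\|\mathsf Q)\le16\epsilon^2B .$$

*Proof.* See Appendix A.

## III. Problem Formulation

### A. System dynamics

The attitude $R$, position $p$, body-frame velocity $v$ and body-frame gravity $\eta=R^\top g$ satisfy
$$\dot R=R\omega^\times,\qquad \dot p=Rv,\qquad \dot v=-\omega^\times v+\eta+a .$$
The inertial signals $\omega$ and $a$ are fixed, exact and known in advance. The unknown is $\mathbf x=(v(0),\eta(0))\in\mathbb R^6$, which determines $(v,\eta)$ at all times.

Frames are taken at times $0=t_1<\dots<t_K$. We refer all vectors to the body frame at time $0$. The camera orientations $R_j$ are then known, and the camera centers are
$$o_j(\mathbf x)=\bar o_j+t_jv(0)+\tfrac12t_j^2\eta(0), \tag{1}$$
where $\bar o_j$ is known and includes the lever arm. The displacement $d_j=o_{j+1}-o_j$ is affine in $\mathbf x$, and we denote its constant Jacobian by $H_j$.

The state lies in the closed ball $\mathcal D$ of radius $r$ about a nominal state $\mathbf x^*$, whose gravity component has norm $\|g\|>0$. The nominal centers $o_j^*=o_j(\mathbf x^*)$ are distinct. A line through two of them is called a *baseline*.

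### B. Monocular bearing measurements

The landmarks $P_1,\dots,P_N$ are drawn independently from an unknown law $\rho$ on a compact convex set $\Omega$. For all $\mathbf x\in\mathcal D$, we assume that $\Omega$ lies strictly in front of every camera and that $d_j(\mathbf x)\ne0$. Frame $j$ consists of the labeled image points $z_j=(z_{j,i})_{i\le N}$, where
$$z_{j,i}=\phi_j(P_i-o_j(\mathbf x))+\sigma\xi_{j,i},\qquad \phi_j(y)=\frac{[I_2\ \ 0]\,R_j^\top y}{e_3^\top R_j^\top y}. \tag{2}$$
Here $0<\sigma\le1$, and the $\xi_{j,i}$ are independent standard Gaussian vectors in $\mathbb R^2$.

Let $b_j$ be the unit vector along $P-o_j(\mathbf x)$, and let $q_j=b_j\times b_{j+1}$. The epipolar constraint is $q_j^\top d_j=0$, and its Gramian is
$$W(\mathbf x,\rho)=\sum_{j<K}H_j^\top\,\mathbb E_\rho[q_jq_j^\top]\,H_j .$$
Fix $\mu>0$. A pair $(\mathbf x,\rho)$ is *admissible* if $\mathbf x\in\mathcal D$, $\|\eta(0)\|=\|g\|$, and
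$$W(\mathbf x,\rho)\ge\mu I_6 . \tag{3}$$
This is a sampled counterpart of the excitation condition in [6]. Throughout, we assume that some law $\rho_0$ on $\Omega$ satisfies $W(\mathbf x^*,\rho_0)\ge2\mu I_6$. We consider two geometries.

**(F) Forward-looking camera.** The law $\rho_0$ is supported in a closed ball $\mathcal O\subset\operatorname{int}\Omega$, and every baseline meets the interior of $\mathcal O$.

**(S) Side-looking camera.** For each $j<K$, the line through $o_j^*$ and $o_{j+1}^*$ misses $\Omega$.

### C. Observers with finite memory

A *$B$-bit observer*, with $B\ge1$, has the form
$$M_j=F_j(M_{j-1},z_j)\in\{0,1\}^B\quad(j<K),\qquad \hat{\mathbf x}=(\hat v,\hat\eta)=F_K(M_{K-1},z_K), \tag{4}$$
with $M_0$ fixed. The $F_j$ are arbitrary measurable maps. They may depend on all known quantities and on a random seed that is independent of the data.

There is no limit on computation or workspace while a frame is processed. The landmark labels are also free. Only the information carried from one frame to the next is counted, including any buffer used to compute optical flow.

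Let $\varepsilon^*(B,N,\sigma)$ be the infimum of all $\varepsilon$ for which some $B$-bit observer satisfies $\mathbb P(\|\hat{\mathbf x}-\mathbf x\|\le\varepsilon)\ge0.9$ on every admissible pair.

The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on the fixed data above, including $K$, and on the exponent $\gamma$ below. They never depend on $B$, $N$ or $\sigma$.

## IV. Lower bounds on the estimation error

### A. Statement of the bounds

We first record the usual bound for unlimited memory.

**Proposition 1.** For every estimator, there is an admissible pair on which $\|\hat v-v(0)\|\ge c\sigma/\sqrt N$ with probability at least $1/3$. The same holds for $\eta$.

*Proof.* Keep $\rho=\rho_0$ and add a small vector $\zeta$ to one component of $\mathbf x^*$. In the case of gravity, choose the direction of $\zeta$ so that the norm is preserved. Both pairs are admissible. Given the landmarks, the relative entropy between the two laws of the data is at most $CN\|\zeta\|^2/\sigma^2$. Take $\|\zeta\|$ to be a small multiple of $\sigma/\sqrt N$, and decide for the state closer to the estimate. ∎

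**Theorem 1.** Assume (F) and fix $\gamma\in(0,1]$. There is $c>0$ with the following property. For all $N,B\ge1$, all $\sigma\in(0,1]$ and every $B$-bit observer, there is an admissible pair on which
$$\mathbb P\left(\|\hat v-v(0)\|\ge\frac{c\,\sigma}{\sqrt{B+N^\gamma}}\right)\ge\frac13 . \tag{5}$$
The same holds for $\eta$.

Taking $\gamma=1/2$ shows that the error $\Lambda\sigma/\sqrt N$ requires $B\ge cN/\Lambda^2-\sqrt N$. Taking $\gamma$ small shows that, with $N^{o(1)}$ bits, additional landmarks improve the worst-case error by a factor of at most $N^{o(1)}$.

### B. Scenes that hide the motion from every frame

Let $l_j(P)=\|P-o_j^*\|$ and $b_j^*(P)=(P-o_j^*)/l_j(P)$. The next lemma is the geometric core of the proof. It provides a scene on which a single function can imitate $K$ different functions, one in each view.

**Lemma 2.** Assume (F). For every integer $m\ge1$ and every $\beta\in(0,1)$, there are a compact set $\Omega_0\subset\operatorname{int}\Omega$, a law $\rho\ge(1-\beta)\rho_0$ on $\Omega_0$, and a constant $\Lambda$ with the following property. For $1\le n\le m$ and any bounded Borel functions $G_1,\dots,G_K$ on $\Omega_0$, there is a Borel function $G$ with $\|G\|_\infty\le\Lambda\max_j\|G_j\|_\infty$ and
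$$\mathbb E_\rho\big[\,l_j^{-n}(G-G_j)\ \big|\ b_j^*\,\big]=0,\qquad j=1,\dots,K. \tag{6}$$

*Proof.* See Appendix B.

We use this lemma to compensate a displacement of the cameras by a random displacement of the landmarks.

**Lemma 3.** Let $m$ and $\rho$ be as in Lemma 2, and let $\tau_1,\dots,\tau_K\in\mathbb R$. There are $\theta\in(0,1]$ and a random triple $(P,w_0,w_1)$, with $P\sim\rho$ and $w_0,w_1\in[-1,1]$, such that the variables
$$\alpha_j^0=\frac{w_0}{l_j(P)},\qquad \alpha_j^1=\frac{w_1-\theta\tau_j}{l_j(P)}$$
satisfy
$$\mathbb E[(\alpha_j^0)^n\mid b_j^*]=\mathbb E[(\alpha_j^1)^n\mid b_j^*],\qquad 1\le n\le m,\quad 1\le j\le K. \tag{7}$$

*Proof.* Let $w_0$ be uniform on $[-1,1]$ and independent of $P$, and write $\bar w_n=\mathbb Ew_0^n$. Set $\Delta_0=0$. For $n=1,\dots,m$, let $\Delta_n$ be the function $G$ that Lemma 2 associates with
$$G_j=-\sum_{i<n}\binom ni(-\theta\tau_j)^{n-i}(\bar w_i+\Delta_i).$$
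By induction, $\|\Delta_n\|_\infty\le C\theta$ for $\theta\le1$.

Let $\Psi_0,\dots,\Psi_m$ be the polynomials of degree at most $m$ that are dual to $1,w,\dots,w^m$ in $L^2[-1,1]$. For small $\theta$, the function
$$\tfrac12+\sum_{n=1}^m\Delta_n(P)\Psi_n(w)$$
is a probability density on $[-1,1]$. Draw $w_1$ from it. Then $\mathbb E[w_1^n\mid P]=\bar w_n+\Delta_n$, and the binomial formula gives
$$\mathbb E[(w_1-\theta\tau_j)^n-w_0^n\mid P]=\Delta_n-G_j .$$
Multiplying by $l_j^{-n}$ and using (6) gives (7). ∎

### C. Proof of Theorem 1

Choose $m$ with $(m+1)\gamma\ge2$, and take $\beta=1/4$. Apply Lemma 3 with $\tau_j=t_j$ for velocity, or with $\tau_j=t_j^2/2$ for gravity. For a small $\zeta\in\mathbb R^3$, consider two hypotheses.

- Under hypothesis $0$, the state is $\mathbf x^*$ and the landmarks are distributed as $P+w_0\zeta$.
- Under hypothesis $1$, the vector $\theta\zeta$ is added to the relevant component of $\mathbf x^*$, and the landmarks are distributed as $P+w_1\zeta$.

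For gravity, choose the direction of $\zeta$ so that $\|\eta(0)\|$ is preserved. If $\|\zeta\|$ is below a fixed constant, both laws are supported in $\Omega$ and both Gramians are at least $(\frac32\mu-C\|\zeta\|)I_6$. Both pairs are then admissible.

Let $A_i=(P_i,w_{0,i},w_{1,i})$ be independent copies of the triple. By (1), (2) and the scale invariance of $\phi_j$, the data under hypothesis $\iota\in\{0,1\}$ are
$$z_{j,i}=\phi_j(b_{j,i}^*+\alpha_{j,i}^\iota\,\zeta)+\sigma\xi_{j,i}. \tag{8}$$
Given $b_{j,i}^*$, the mean of $z_{j,i}/\sigma$ ranges over a set of diameter at most $\epsilon:=C_1\|\zeta\|/\sigma$, for a fixed $C_1$. We will choose $\epsilon\le1/4$.

Fix the seed of the observer. Let $M_K$ be the bit indicating which of the two states is closer to the estimate, in the relevant component. For $j=0,\dots,K$, let $\mathcal E_j$ be the experiment in which (8) is used with $\iota=1$ in the first $j$ frames and with $\iota=0$ in the others. We compare $\mathcal E_{j-1}$ with $\mathcal E_j$.

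Condition on $(b_{j,i}^*)_{i\le N}$. The $A_i$ remain independent. In both experiments, $M_{j-1}$ is the same randomized function of $A$, and $M_K$ is the same randomized function of $(A,M_j)$.

*Step 1: Decoupling frame $j$.* In each experiment, replace $z_j$ by a conditionally independent copy. Apply Lemma 1 with $Z=z_j/\sigma$, $M'=M_{j-1}$ and $M=M_j$. It shows that the law of $(A,M_{j-1},M_j)$ moves by at most $3\epsilon\sqrt B$ in Hellinger distance.

*Step 2: Comparing the decoupled frames.* The two modified experiments differ only in the law of the copy, which is a product over the landmarks. Let $\varphi(\alpha)$ be the density of $\phi_j(b_{j,i}^*+\alpha\zeta)+\sigma\xi$. The $i$-th factor of the product is $\mathbb E[\varphi(\alpha_{j,i}^\iota)\mid b_{j,i}^*]$.

Since $\sigma\le1$, the chain rule gives $\|\varphi^{(m+1)}(\alpha)\|_{L^1}\le C\epsilon^{m+1}$ on the bounded range of $\alpha$. Expand $\varphi$ at $0$ to order $m$. By (7), the polynomial terms have the same conditional expectation for both values of $\iota$. The two factors therefore differ by at most $C\epsilon^{m+1}$ in total variation, and the two products satisfy $d_H^2\le CN\epsilon^{m+1}$.

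*Step 3: Summing over the frames.* These bounds are uniform in the conditioning variables, whose law is the same in all the experiments. By the triangle inequality, the laws of $M_K$ under the two hypotheses satisfy
$$d_H\le K\Big(6\epsilon\sqrt B+C\sqrt{N\epsilon^{m+1}}\Big). \tag{9}$$
Choose $\|\zeta\|$ so that $\epsilon=c_0/\sqrt{B+N^\gamma}$, with $c_0\le1/4$. Then $N\epsilon^{m+1}\le c_0^2$, so $d_H\le1/5$ when $c_0$ is small. This bound persists after averaging over the seed.

Thus $M_K$ is wrong with probability at least $1/3$ under one hypothesis. When it is wrong, the estimation error is at least $\theta\|\zeta\|/2$, which proves (5). ∎

**Remark 1.** The proof works for every $\beta\le1/4$, with $c$ depending on $\beta$. The difficult scenes are thus obtained from $\rho_0$ by replacing an arbitrarily small fixed fraction of the landmarks, and then moving each landmark by $O(\sigma)$.

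### D. Real-valued states and longer flights

The bound also limits the dimension of observers with real states.

**Corollary 1.** Assume (F). Suppose that the memory in (4) is a vector in $[-L,L]^n$, with $L\ge2$, and that each $F_j$ is $L$-Lipschitz in the memory for the maximum norm. Then Theorem 1 holds with $B$ replaced by $B_0=n\log(LN/\sigma)$, and with $c$ independent of $n$ and $L$.

*Proof.* If $B_0\ge N$, use Proposition 1. Otherwise, round the memory after each frame to a grid of mesh $(\sigma/(LN))^k$, where $k>K$. This gives an observer with at most $CkB_0$ bits. Its output differs from the original one by at most
$$CL^K\big(\sigma/(LN)\big)^k\le C2^{-k}\sigma/N .$$
Theorem 1 gives it an error of at least $c\sigma/\sqrt{k(B_0+N^\gamma)}\ge c\sigma/\sqrt{2kN}$. When $k$ is a large constant, this is more than twice the difference between the outputs. ∎

The bound extends to flights of any length in which the tracks are renewed. Consider $T$ consecutive windows of $K$ frames. Suppose that $t_j$, $R_j$, $o_j^*$ and $\Omega$ are the same in all windows, when referred to the time and body frame at which the window starts. A steady turn is an example. Each window has $N$ new landmarks, whose law may depend on the window and satisfies (3).

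**Corollary 2.** In this setting, under (F), the velocity bound (5) holds with $T(B+N^\gamma)$ in place of $B+N^\gamma$, and with $c$ independent of $T$.

*Proof.* Change the inertial velocity by a constant vector of norm $\theta\|\zeta\|$. In each window, use the construction above with $\zeta$ rotated into the frame of that window. This is possible because the triple in Lemma 3 does not depend on $\zeta$.

For every incoming memory value, (9) bounds the distance between the laws of the outgoing memory, or of the decision in the last window. With $\epsilon=c_0/\sqrt{T(B+N^\gamma)}$, the square of this distance is at most $Cc_0^2/T$. Conditioning successively on the memory at the end of each window gives
$$1-d_H^2\ge(1-Cc_0^2/T)^T$$
for the final decision. For small $c_0$, we conclude as before. ∎

## V. An observer based on image moments

### A. Observer design

For unit vectors $u$ and $b$ that are not parallel, define
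$$e(u,b)=\frac{u\times b}{\|u\times b\|},\qquad e_{k_0}(u,b)=(u\times b)\sum_{k<k_0}\binom{2k}{k}\frac{(u^\top b)^{2k}}{4^k}.$$
The sum is a truncation of the binomial series of $(1-(u^\top b)^2)^{-1/2}$. The coefficients of this series decrease, so
$$\|e(u,b)-e_{k_0}(u,b)\|\le(1-\|u\times b\|^2)^{k_0}. \tag{10}$$

On $\mathbb S^2$, we can replace the square of the third coordinate by one minus the squares of the other two. This writes $e_{k_0}(u,\cdot)$ as a combination of $O(k_0^2)$ fixed monomials. The absolute values of the coefficients sum to at most $C^{k_0}$.

Let $u_j(\mathbf x)=d_j(\mathbf x)/\|d_j(\mathbf x)\|$ and $u_j^*=u_j(\mathbf x^*)$. Let $\tilde b_{j,i}$ be the measured bearing, that is, the unit vector along $R_j[z_{j,i}^\top\ 1]^\top$. Given a small $h>0$, choose a Lipschitz function $\chi_j:\mathbb S^2\to[0,1]$ that equals $0$ where $\|u_j^*\times b\|\le h$ and equals $1$ where $\|u_j^*\times b\|\ge2h$.

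The observer uses the first $N_0$ landmarks and operates as follows.

1. At frame $j<K$, it draws and stores bits $s_{j,i}$ that equal $1$ with probability $\chi_j(\tilde b_{j,i})$. Under (S), it instead takes $\chi_j\equiv1$ and stores no such bits.
2. For each of the monomials $f$, it stores the moment $N_0^{-1}\sum_is_{j,i}f(\tilde b_{j,i})$.
3. At frame $j+1$, it subtracts $N_0^{-1}\sum_is_{j,i}f(\tilde b_{j+1,i})$ from this moment and erases the bits $s_{j,i}$.

Moments are rounded to precision $\sigma^2C^{-k_0}$. From them, the observer can evaluate a continuous function $Y_j$ such that, uniformly in $u\in\mathbb S^2$,
$$Y_j(u)=\frac1{N_0}\sum_is_{j,i}\big(e_{k_0}(u,\tilde b_{j,i})-e_{k_0}(u,\tilde b_{j+1,i})\big)+O(\sigma^2). \tag{11}$$
Its output is a measurable choice of
$$\hat{\mathbf x}\in\arg\min_{\mathbf x'\in\mathcal D}\ \sum_{j<K}\|Y_j(u_j(\mathbf x'))\| . \tag{12}$$

We take $k_0$ to be a large multiple of $\log(1/\sigma)$. Each moment then occupies $O(k_0)$ bits, so all the moments together occupy $O(\log^3(1/\sigma))$ bits. The bits $s_{j,i}$ add $N_0$ to this count. They are randomized to keep the selection bias of order $\sigma^2$.

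### B. Accuracy and optimality

**Theorem 2.** There are $r_1,\sigma_0,C>0$ such that the following statements hold whenever
$$r\le r_1,\qquad\sigma\le\sigma_0,\qquad C\le N\le\sigma^{-2},\qquad B\ge C\log^3(1/\sigma). \tag{13}$$

(i) In any geometry, $\varepsilon^*\le C\sigma/\sqrt{\min(B,N)}$.

(ii) Under (S), $\varepsilon^*\le C\sigma/\sqrt N$. This is achieved by a deterministic observer that treats each frame as an unordered set.

*Proof.* See Appendix C.

Combining Proposition 1 with the two theorems determines the optimal error up to constant factors.

**Corollary 3.** Fix $\gamma\in(0,1]$ and assume (13). Then
$$\varepsilon^*\asymp\frac{\sigma}{\sqrt{\min(B,N)}}\quad\text{under (F), if }B\ge N^\gamma,$$
$$\varepsilon^*\asymp\frac{\sigma}{\sqrt N}\quad\text{under (S)}.$$

## VI. Illustrative example

Both geometries occur on the same flight. Up to a translation, let the nominal camera path be the helix $(\frac14\cos t,\frac14\sin t,t)$, flown with constant attitude. Take $K\ge5$ equally spaced frames with $t_K<2\pi$. Along every baseline, the ratio of horizontal to vertical displacement is at most $1/4$.

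First point the camera along $e_3$. Let $\mathcal O$ and $\Omega$ be the balls of radii $6$ and $7$ about $(0,0,20)$. Every baseline reaches height $20$ within $5.25$ of the axis, so it meets the interior of $\mathcal O$.

Next point the camera along $e_1$, and move both balls to $(20,0,0)$. At heights between $-7$ and $7$, every baseline stays within $4$ of the axis, so it misses $\Omega$.

It remains to check excitation. In both cases, let $\rho_0$ be uniform on $\mathcal O$. The kernel of $\mathbb E[q_jq_j^\top]$ is then $\mathbb Rd_j$. Suppose that a nonzero vector $(\tilde v,\tilde\eta)$ lies in the kernel of $W(\mathbf x^*,\rho_0)$. Then
$$\tilde v+\tfrac12(t_j+t_{j+1})\tilde\eta\in\mathbb Rd_j\qquad\text{for every }j<K.$$
At most one of these vectors vanishes. Hence three of them are nonzero, lie in a common plane through the origin, and lie on distinct generators of a circular cone. This is impossible, so $W(\mathbf x^*,\rho_0)>0$.

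Thus (F) holds in the first case and (S) in the second, for a suitable $\mu$. For small $r$ and $N=\lfloor\sigma^{-2}\rfloor\to\infty$, an error of order $\sigma/\sqrt N$ takes $\Theta(N)$ bits in the first case and $O(\log^3N)$ bits in the second.

## VII. Conclusion

For a forward-looking camera, removing the landmarks from the state of an observer does not remove their memory cost. In the model studied here, any implementation that fully averages the pixel noise on all admissible scenes must carry $\Omega(N)$ bits between frames. This includes implementations of the observers in [5]–[7], whose noise-free stability results are unaffected. In the regime (13), one bit per landmark and a short list of moments suffice. For a side-looking camera, the moments alone suffice.

The lower bound is a worst case over landmark laws, and it does not concern any particular law such as the uniform one. Its constant depends on $K$ and $\gamma$ and has not been optimized. The upper bounds require a small fixed prior ball. We leave open the exact forward-looking rate when $B=N^{o(1)}$, as well as geometries that satisfy neither (F) nor (S).

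## Appendix

### A. Proof of Lemma 1

We first prove two inequalities for a single pair $Z=\psi(A)+\xi$, where the law of $A$ is arbitrary and the range of $\psi$ has diameter at most $\epsilon$. We use $e^{\epsilon^2}-1\le2\epsilon^2$.

*Step 1: If $M'-A-Z$ is a Markov chain, then*
$$I(M';Z)\le6\epsilon^2I(M';A\mid Z). \tag{14}$$

Let $p_a$ be the density of $Z$ given $A=a$, and let $p$ be its marginal density. We have $\chi^2(p_a\|p_{a'})\le2\epsilon^2$ for all $a,a'$. Convexity then gives $\chi^2(p_a\|p)\le2\epsilon^2$.

Let $\pi$ be the law of $A$, and let $\nu$ be its conditional law given a value of $M'$. The corresponding density of $Z$ is
$$p_\nu=p+\int(p_a-p)\,(\nu-\pi)(da).$$
Minkowski's and Pinsker's inequalities give
$$D(p_\nu\|p)\le\chi^2(p_\nu\|p)\le2\epsilon^2\|\nu-\pi\|_1^2\le4\epsilon^2D(\nu\|\pi).$$
Averaging over $M'$ yields
$$I(M';Z)\le4\epsilon^2I(M';A)=4\epsilon^2\big(I(M';Z)+I(M';A\mid Z)\big).$$
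Since $4\epsilon^2\le1/4$, this proves (14).

*Step 2: If $A-Z-M$ is a Markov chain, then*
$$I(M;A)\le16\epsilon^2I(M;Z\mid A). \tag{15}$$

Fix a value of $M$ with positive probability, and let $f(a)>0$ be its probability given $A=a$. Let $\nu$ be the law of $\xi$ given this value and $A=a$. Let $D_a$ be the relative entropy of $\nu$ with respect to the standard Gaussian law. For another point $a'$, put
$$y=\psi(a')-\psi(a),\qquad L=\exp(y^\top\xi-\|y\|^2/2),\qquad s=\log\frac{f(a)}{f(a')}.$$
Then $\mathbb E_\nu L=e^{-s}$. We claim that, for $s>0$,
$$s(1-e^{-s})\le16\epsilon^2D_a . \tag{16}$$

Under the standard Gaussian law, $\log\mathbb Ee^{t(1-L)}\le2\epsilon^2t^2$ for all $t\ge0$. For $t\le1$, this follows from $\mathbb EL=1$, $\operatorname{Var}L\le2\epsilon^2$, and the inequality $e^x\le1+x+x^2$ for $x\le1$. For $t\ge1$, it follows from $1-L\le-\log L$ and $\mathbb EL^{-t}=e^{t(t+1)\|y\|^2/2}$.

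The Donsker–Varadhan inequality now gives $t(1-e^{-s})\le D_a+2\epsilon^2t^2$ for all $t\ge0$. Optimizing over $t$ gives
$$(1-e^{-s})^2\le8\epsilon^2D_a .$$
If $s\le1$, then $s\le2(1-e^{-s})$, and (16) follows. If $s>1$, Jensen's inequality and $\|\mathbb E_\nu\xi\|^2\le2D_a$ give $s\le\epsilon\sqrt{2D_a}+\epsilon^2/2$. Since $\epsilon^2/2\le s/2$, we get $s^2\le8\epsilon^2D_a$, and (16) follows again.

Let $A'$ be an independent copy of $A$. By convexity and symmetry,
$$I(M;A)\le\mathbb E\,D(\mathsf P_{M|A}\|\mathsf P_{M|A'})=\mathbb E\sum(f(A)-f(A'))_+\log\frac{f(A)}{f(A')},$$
where the sum runs over the values of $M$. By (16), the right side is at most
$$16\epsilon^2\,\mathbb E\sum f(A)D_A=16\epsilon^2I(M;Z\mid A).$$

*Step 3: Tensorization.* We return to $N$ coordinates and follow the approach of [8]. The chain rule and data processing give
$$D(\mathsf P\|\mathsf Q)=I(M;A\mid M')+\mathbb E\,D(\mathsf P_{M|M'}\|\mathsf Q_{M|M'})\le I(M;A\mid M')+I(M';Z).$$
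By the Markov properties of $M'$ and $M$, the right side equals
$$I(A;Z)-I(A;Z\mid M',M).$$

Put $U_i=(A_{<i},Z_{>i})$. Independence and the chain rule give
$$I(A;Z)=\sum_iI(A_i;Z_i\mid U_i),\qquad I(A;Z\mid M',M)\ge\sum_iI(A_i;Z_i\mid M',M,U_i).$$
Given $U_i$, the chain $M'-A_i-Z_i$ is Markov. Given $(U_i,M')$, the chain $A_i-Z_i-M$ is Markov. In both cases, $Z_i$ is still obtained from $A_i$ through the same Gaussian channel. Therefore
$$
\begin{aligned}
D(\mathsf P\|\mathsf Q)&\le\sum_i\big[I(M';Z_i\mid U_i)+I(M;A_i\mid M',U_i)\big]\\
&\le6\epsilon^2\sum_iI(M';A_i\mid A_{<i},Z_{\ge i})+16\epsilon^2\sum_iI(M;Z_i\mid M',A_{\le i},Z_{>i}),
\end{aligned}
$$
by (14) and (15).

In the first sum, we may also condition on $Z_{<i}$, because $\xi_{<i}$ is independent of $(M',A,Z_{\ge i})$. That sum is therefore $I(M';A\mid Z)\le B\ln2$.

In the second sum, we may also condition on $A_{>i}$, because $(Z_{\le i},M)$ is independent of $A_{>i}$ given $(M',A_{\le i},Z_{>i})$. That sum is therefore $I(M;Z\mid M',A)\le B\ln2$.

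The lemma follows from $22\ln2<16$. ∎

### B. Proof of Lemma 2

Let $\mathcal C_j$ be the closed cone generated by $\mathcal O-o_j^*$. It is a convex circular cone of half-angle less than $\pi/2$. Choose $\delta>0$ so that the closed $\delta$-neighborhood of $\mathcal O$ lies in $\operatorname{int}\Omega$, and set
$$\Omega_0=\{P:\ \operatorname{dist}(P,\mathcal O)\le\delta,\ \ P-o_k^*\in\mathcal C_k\text{ for all }k\}.$$

Fix $j$ and $n\ge1$. For each unit vector $b\in\mathcal C_j$, we will construct a signed measure $\kappa_{j,n}(b,\cdot)$ on $\Omega_0$ that is visible only in view $j$. More precisely, its total variation will be bounded uniformly in $b$, and every bounded Borel function $f$ on $\mathbb S^2$ will satisfy
$$\int l_k^{-n}f(b_k^*)\,d\kappa_{j,n}(b,\cdot)=\begin{cases}f(b),&k=j,\\0,&k\ne j.\end{cases} \tag{17}$$
Write $F(y)=\|y\|^{-n}f(y/\|y\|)$, so that the integrand is $F(P-o_k^*)$. Let $J=\{1,\dots,K\}\setminus\{j\}$.

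*Step 1: Base points.* For nonzero $y\in\mathcal C_j$, let $P(y)=o_j^*+\lambda(y)y$ be the point of the corresponding ray that is closest to the center of $\mathcal O$. It lies in $\mathcal O$ and depends continuously on the direction of $y$. Moreover, $0<\lambda(y)\le C/\|y\|$.

We claim that $P(y)-o_k^*\in\operatorname{int}\mathcal C_k$ for every $k\in J$. This is clear if $P(y)\in\operatorname{int}\mathcal O$. Otherwise, the ray from $o_j^*$ is tangent to $\mathcal O$ at $P(y)$. If the claim failed, the ray from $o_k^*$ would also be tangent there. The tangent plane would then contain a baseline, contrary to (F).

By compactness, there is $\delta'>0$ such that any point of $o_j^*+\mathcal C_j$ within $\delta'$ of some $P(y)$ belongs to $\Omega_0$.

*Step 2: Measures that cancel in all other views.* By (F), for each $k\in J$ there is a sign $\varsigma_k\in\{-1,1\}$ such that
$$u_k:=\varsigma_k(o_k^*-o_j^*)\in\mathcal C_j .$$
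Let $y\in\mathcal C_j$ be nonzero, let $0<h\le h_0\|y\|$, and write $\lambda=\lambda(y)$. For $S\subset J$, put
$$\Gamma_S=1+\lambda h\sum_{k\in S}\varsigma_k,\qquad P_S=\frac1{\Gamma_S}\Big(P(y)+\lambda h\sum_{k\in S}\varsigma_ko_k^*\Big).$$
If $h_0$ is a small constant, then $\Gamma_S\ge1/2$ and $\|P_S-P(y)\|\le\delta'$. For every index $k'$,
$$\Gamma_S(P_S-o_{k'}^*)=P(y)-o_{k'}^*+\lambda h\sum_{k\in S}\varsigma_k(o_k^*-o_{k'}^*). \tag{18}$$
For $k'=j$, the right side is $\lambda(y+h\sum_{k\in S}u_k)$, which lies in $\mathcal C_j$. Hence $P_S\in\Omega_0$.

Let $\nu_{y,h}$ be the signed measure that gives the weight $(-1)^{|S|}(\lambda/\Gamma_S)^n$ to $P_S$, for each $S\subset J$. The absolute values of these weights sum to at most $C\|y\|^{-n}$. By homogeneity,
$$\int F(P-o_{k'}^*)\,d\nu_{y,h}=\lambda^n\sum_{S\subset J}(-1)^{|S|}F\big(\Gamma_S(P_S-o_{k'}^*)\big).$$
For $k'\ne j$, the right side of (18) does not depend on whether $k'\in S$, so the terms cancel in pairs. For $k'=j$, the integral is the mixed difference
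$$\nabla_hF(y):=\sum_{S\subset J}(-1)^{|S|}F\Big(y+h\sum_{k\in S}u_k\Big).$$

*Step 3: Telescoping.* For $s\in[0,\infty)^J$, put $y(s)=b+\sum_ks_ku_k\in\mathcal C_j$. Projecting onto the axis of the cone gives $\|y(s)\|\ge c(1+\|s\|_\infty)$.

Fix a large integer $L$. Tile $[0,1)^J$ by cubes of side $1/L$. For $i\ge0$, tile the shell $[0,2^{i+1})^J\setminus[0,2^i)^J$ by cubes of side $2^i/L$. Every cube, with side $h$ and lowest corner $s$, then satisfies $h\le h_0\|y(s)\|$.

Define $\kappa_{j,n}(b,\cdot)$ as the sum of $\nu_{y(s),h}$ over all these cubes. Each shell contains at most $(2L)^{K-1}$ cubes. The absolute weights therefore sum to at most $C\sum_{i\ge0}2^{-in}<\infty$. The atoms and their weights are continuous in $b$, so $\kappa_{j,n}$ is a Borel kernel.

The case $k\ne j$ of (17) follows from Step 2. Mixed differences are additive when a box is subdivided. For $k=j$, the cubes in $[0,2^i)^J$ therefore contribute $\nabla_{2^i}F(b)$. As $i\to\infty$, every term of this difference with $S\ne\emptyset$ tends to zero, and the remaining term is $f(b)$. This proves (17).

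*Step 4: The scene.* Let $|\kappa_{j,n}|$ be the kernel obtained by replacing every weight by its absolute value. Define a positive kernel on $\Omega_0$ by
$$\mathcal T(P,\cdot)=\sum_{j\le K}\sum_{n\le m}|\kappa_{j,n}|(b_j^*(P),\cdot).$$
Its mass is bounded by some $\Lambda_0$. Let $\rho$ be the normalization of
$$\sum_{i\ge0}(\beta/\Lambda_0)^i\rho_0\mathcal T^i .$$
This series has mass between $1$ and $1/(1-\beta)$. Hence
$$\rho\ge(1-\beta)\rho_0,\qquad \rho\mathcal T\le(\Lambda_0/\beta)\rho .$$

Given $n$ and $G_1,\dots,G_K$, set
$$\nu=\sum_j\int l_j(P)^{-n}G_j(P)\,\kappa_{j,n}(b_j^*(P),\cdot)\,\rho(dP).$$
Then
$$|\nu|\le C\max_j\|G_j\|_\infty\,\rho\mathcal T\le\Lambda\max_j\|G_j\|_\infty\,\rho .$$
Thus $\nu$ has a density $G$ with respect to $\rho$ that satisfies the required bound. By (17), for every $k$ and every bounded Borel $f$,
$$\int l_k^{-n}f(b_k^*)\,G\,d\rho=\int l_k^{-n}f(b_k^*)\,G_k\,d\rho .$$
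This is (6). ∎

### C. Proof of Theorem 2

Take $N_0=\min(N,\lfloor B/2\rfloor)$ in case (i), and $N_0=N$ in case (ii). Under (13), the observer fits in $B$ bits. We prove that its error is at most $C\sigma/\sqrt{N_0}$ with probability at least $0.9$.

On a fixed ball about $\mathbf x^*$, the ranges lie in an interval $[l_-,l_+]\subset(0,\infty)$, and the $\|d_j\|$ are bounded above and away from zero. We choose $h$ first, then $r_1$, and finally $k_0/\log(1/\sigma)$ and $\sigma_0$.

*Step 1: Two geometric inequalities.* Consider one landmark and two consecutive frames. Let $y$ and $y'=y-d$ be its true positions relative to the two cameras. Let $b,b'$ be the corresponding unit vectors, and put $q=b\times b'$. Let $\hat d=\|\hat d\|u$ be the displacement given by a candidate state in $\mathcal D$.

Suppose that $w=u\times y$ and $w'=u\times y'$ are nonzero, and let $\vartheta$ be the angle between them. Since $w-w'=u\times d$,
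$$(u\times d)^\top\big(e(u,b)-e(u,b')\big)=(\|w\|+\|w'\|)(1-\cos\vartheta)\ge\tfrac12\|w\|\sin^2\vartheta .$$
We have $\|w\times w'\|=\|y\|\|y'\||q^\top u|$, together with $\|w\|\le\|y\|$ and $\|w'\|\le\|y'\|$. The right side is therefore at least $\frac12l_-(q^\top u)^2$. Since $q^\top d=0$, we obtain
$$(u\times d)^\top\big(e(u,b)-e(u,b')\big)\ge c\,\big(q^\top(\hat d-d)\big)^2 . \tag{19}$$

Next, $q=-(b\times d)/\|y'\|$. Hence $q^\top\hat d=\|\hat d\|(u\times b)^\top(\hat d-d)/\|y'\|$, and
$$|q^\top(\hat d-d)|\le C\|u\times b\|\,\|\hat d-d\| . \tag{20}$$
The constants in (19) and (20) do not depend on $h$.

*Step 2: The noise-free residual determines the state.* Let $b_{j,i}$ denote the true bearings. We have $\|\tilde b_{j,i}-b_{j,i}\|\le\sigma\|\xi_{j,i}\|$. Since $N\le\sigma^{-2}$, all these errors are at most $\sqrt\sigma$, except with probability $KNe^{-1/(2\sigma)}\le0.01$.

By Chebyshev's inequality, the empirical Gramian of the $N_0$ landmarks is at least $\frac12\mu I_6$ with probability at least $0.99$, once $N_0$ exceeds a constant. Call the intersection of these two events $\mathcal G$.

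Under (S), take $h$ small enough that $\|u_j^*\times b_j^*\|\ge h$ on $\Omega$. In either case, the true direction $u_j(\mathbf x)$ satisfies $u_j(\mathbf x)\times y=u_j(\mathbf x)\times y'$. Also, all candidate directions are within $Cr$ of $u_j^*$. If $r$ and $\sigma$ are small relative to $h$, the following statements therefore hold on $\mathcal G$, for every $u=u_j(\mathbf x')$ with $\mathbf x'\in\mathcal D$.

- If $s_{j,i}=1$, each of $b_{j,i}$, $b_{j+1,i}$, $\tilde b_{j,i}$ and $\tilde b_{j+1,i}$ has a cross product with $u$ of norm at least $h_1:=hl_-/(2l_+)$.
- If $s_{j,i}=0$, then $\|u\times b_{j,i}\|\le3h$.

Define
$$Y_j^0(u)=\frac1{N_0}\sum_{i:\,s_{j,i}=1}\big(e(u,b_{j,i})-e(u,b_{j+1,i})\big).$$
It vanishes at $u_j(\mathbf x)$. Put $\tilde{\mathbf x}=\mathbf x'-\mathbf x$, and note that $\|u\times d\|\le\|\hat d-d\|=\|H_j\tilde{\mathbf x}\|$. Apply (19) to the retained landmarks and (20) to the others. On $\mathcal G$, this gives
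$$\sum_j\|H_j\tilde{\mathbf x}\|\,\|Y_j^0(u_j(\mathbf x'))\|\ge\frac c{N_0}\sum_{j,i}s_{j,i}(q_{j,i}^\top H_j\tilde{\mathbf x})^2\ge c\Big(\frac\mu2-Ch^2\Big)\|\tilde{\mathbf x}\|^2 .$$
Choose $h$ so that $Ch^2\le\mu/4$. Then
$$\sum_j\|Y_j^0(u_j(\mathbf x'))\|\ge c\|\mathbf x'-\mathbf x\|\qquad\text{for all }\mathbf x'\in\mathcal D. \tag{21}$$

*Step 3: The effect of noise.* Choose $k_0$ so that $(1-h_1^2)^{k_0}\le\sigma^2$. Let $E$ be a smooth function on $\mathbb S^2\times\mathbb S^2$ that agrees with $e$ wherever $\|u\times b\|\ge h_1$. For $k\in\{j,j+1\}$, put
$$V_{j,k}(u)=\frac1{N_0}\sum_is_{j,i}\big(E(u,\tilde b_{k,i})-E(u,b_{k,i})\big).$$
By (10) and (11), on $\mathcal G$ and at all candidate directions,
$$Y_j-Y_j^0=V_{j,j}-V_{j,j+1}+O(\sigma^2).$$

Regard the summands of $V_{j,k}$ as elements of the Sobolev space $\mathrm H^2(\mathbb S^2;\mathbb R^3)$. This is a Hilbert space whose norm dominates the supremum norm. The summands are independent and identically distributed, and their norms are at most $C\sigma\|\xi_{k,i}\|$.

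Their mean has norm $O(\sigma^2)$. To see this, first replace $s_{j,i}$ by its conditional mean $\chi_j(\tilde b_{j,i})$. Replacing this in turn by $\chi_j(b_{j,i})$ changes the expectation by $O(\sigma^2)$. Finally, expand $E(\cdot,\tilde b_{k,i})$ in the pixel noise. The linear term has mean zero, and the remainder has expected norm $O(\sigma^2)$.

Since $N_0\le\sigma^{-2}$, it follows that
$$\mathbb E\sup_u\|V_{j,k}(u)\|^2\le C\Big(\frac{\sigma^2}{N_0}+\sigma^4\Big)\le\frac{C\sigma^2}{N_0}.$$
By Markov's inequality, with probability at least $0.9$, both $\mathcal G$ and the following bound hold:
$$\Xi:=\sup_{\mathbf x'\in\mathcal D}\sum_j\|(Y_j-Y_j^0)(u_j(\mathbf x'))\|\le\frac{C\sigma}{\sqrt{N_0}} .$$
On this event, (21) and (12) give
$$c\|\hat{\mathbf x}-\mathbf x\|\le\sum_j\|Y_j(u_j(\hat{\mathbf x}))\|+\Xi\le\sum_j\|Y_j(u_j(\mathbf x))\|+\Xi\le2\Xi .$$
This proves both bounds. Under (S), every $s_{j,i}$ equals $1$, so the observer is deterministic and its moments do not depend on the order of the points in any frame. ∎
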